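# On the Narrowest Layers of Deep Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how narrow a given layer of a polynomial neural network can be, if the network is to represent every polynomial map of its degree. For input dimension $d_0$ and depth $h$, we prove that the least possible width of layer $i$ is exactly
$$\max\Big(2d_0,\ 1+\Big\lceil \frac{(d_0-1)h}{h-i}\Big\rceil\Big)$$
for all but $O(\sqrt{h\log h})$ layers, whatever the activation degree and the number of outputs. The formula comes from a recovery law: a layer of width $w\ge 2d_0$ in position $i$ is overcome after $(d_0-1)i/(w-d_0)+O(\log w)$ further layers, even if all earlier weights are frozen at random. We also find, up to a constant factor and at every depth, the largest dimension of the functional space that a narrow layer allows. The proofs rest on an estimate for algebras generated by powers of general forms, which also gives the order of the regularity of general projections of Veronese varieties.

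## 1 Introduction

Everything a deep network computes has to pass through each of its layers, so a single narrow layer can limit the whole architecture. For networks with $r$-th power activations, Kileel, Trager and Bruna [12] made this limitation precise. They call an architecture *filling* if its functions are Zariski dense among the polynomial maps of the right degree. They call a width in layer $i$ an *asymptotic bottleneck* if it prevents filling when $i$ is fixed and the depth $h$ tends to infinity.

That limit gives the network unboundedly many layers in which to recover. A layer halfway through a network, or nine tenths of the way through, has fewer. In this paper we ask: *how many layers does recovery take, and hence how narrow can each layer of a filling network be?*

The answer is a race between two growth rates. Each new layer multiplies the dimension of the ambient space by about $r^{d_0-1}$. Behind a layer of width $w$, each new layer multiplies the dimension of the available functions by about $r^{w-1}$, as though the $w$ neurons were independent inputs. They are not independent, since they are functions of only $d_0$ variables. We prove that the faster rate nevertheless persists until the network has caught up (Theorem 7). For $w\ge 2d_0$, the network then fills the ambient space exactly (Theorem 8). This determines the minimal width of almost every layer (Theorem 10).

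### 1.1 Related work

The paper [12] shows that $2d_0-2$ is an asymptotic bottleneck and, assuming a conjecture of Nicklasson [16], that $2d_0$ is not [12, Theorem 19]. It also shows that the widths
$$d_i=\min\Big(d_h\,r^{(h-i)d_0},\ \binom{r^i+d_0-1}{d_0-1}\Big)\tag{1}$$
are filling [12, Theorem 10]. For a layer at a fixed fraction of the depth, (1) is exponential in $h$. We show that the true minimum is a constant, and we compute it.

Later work on these networks has concentrated on dimension, identifiability and small architectures [8, 14, 15, 18]. Closest to our question, Dao and Rodriguez [6] disprove the unimodality conjecture of [12] and list the minimal filling architectures with $r=d_0=2$, $d_h=1$ and $h\le7$. They exclude architectures with the recursive bound of [12, Proposition 17], and our Theorem 8(ii) is a count of the same kind. The main new point here is that this count is sharp.

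On the algebraic side, Boij and Conca [3] ask for the Hilbert function of an algebra generated by general forms. For binary forms, this is the maximal rank problem for rational curves, solved by Hirschowitz [10] and Ballico and Ellia [1]. We need any number of variables, and generators that are $r$-th powers. We know of no earlier estimate of the right order in that setting.

Our proof combines several existing ideas. Reducing to disjoint unions of simple pieces goes back to [9, 10]; see [11] for a recent bound on unions of linear spaces. Toric degenerations are standard [17] and were applied to interpolation in [4]. Coordinatewise products of varieties are studied in [2, 5].

**Main contributions.**

- We give an exact formula for the minimal filling width of all but a vanishing fraction of the layers.
- We determine the depth needed to recover from a narrow layer, and the order of the dimension before recovery.
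- We show that powers of general forms generate an algebra whose Hilbert function has the expected order. No conjecture is assumed.

**Notation.** We write $\mathrm{Sym}_j(\mathbb R^d)$ for the real forms of degree $j$ in $d$ variables. We put $n=d_0-1\ge1$, $S=\mathbb C[x_0,\dots,x_n]$ and $s(j)=\dim S_j=\binom{j+n}{n}$. For $j\ge1$,
$$j^n/n!\le s(j)\le (n+1)j^n.\tag{2}$$
"General" means in a nonempty Zariski-open set, and $f\asymp g$ means that $f/g$ lies between two positive constants.

## 2 Basic setup

Following [12], a polynomial network with architecture $\mathbf d=(d_0,\dots,d_h)$ is a map
$$p_\theta(x)=W_h\rho_rW_{h-1}\cdots\rho_rW_1x,\qquad W_j\in\mathbb R^{d_j\times d_{j-1}},$$
where $\rho_r$ takes the $r$-th power of each coordinate. These maps form the *functional space* $\mathcal F_{\mathbf d,r}\subseteq \mathrm{Sym}_{r^{h-1}}(\mathbb R^{d_0})^{d_h}$. Its Zariski closure is the *functional variety* $\mathcal V_{\mathbf d,r}$, and $\mathbf d$ is *filling* if $\mathcal V_{\mathbf d,r}$ is the whole ambient space. Widening a hidden layer preserves filling.

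In statements about networks, $r\ge2$, $d_0\ge2$ and the number of outputs $d_h\ge1$ are fixed.

**Definition 1.** For $0<i<h$, the *minimal filling width* $w_{\min}(i,h)$ is the least value of $d_i$ among filling architectures of depth $h$.

### 2.1 Examples

**Example 2.** Let $r=d_0=2$, $d_h=1$, $h=7$ and $i=4$. If $d_4=3$, the output is a quartic in the squares of three binary octics. It depends on at most $15+27$ parameters, while the ambient dimension is $65$. The architecture $(2,3,4,5,4,6,4,1)$ is filling [6], so $w_{\min}(4,7)=4$.

**Example 3.** By (1), $w_{\min}(h-1,h)\le d_hr^{d_0}$ for every $h$. The last few layers are thus special: they can be narrow because the earlier weights adapt to the target function.

### 2.2 Objectives

Our goal is to compute $w_{\min}(i,h)$ when $i$ and $h$ are both large. The other hidden layers are unrestricted. Some of them must be wide, since a filling network has at least $s(r^{h-1})$ weights.

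For a layer $i$ of width $w$, we use the notation
$$N=w-1,\qquad c=N-n=w-d_0,\qquad k=h-i,\qquad e=r^{i-1},\qquad m=r^{k-1}.$$
The output then has degree $rme$.

## 3 Narrow layers and subalgebras

### 3.1 The algebra generated by a layer

Cutting the network at layer $i$ gives
$$p_\theta=G(p_0^r,\dots,p_N^r),\tag{3}$$
where the $p_\nu$ are forms of degree $e$, and $G$ is a $d_h$-tuple of forms of degree $m$ in $w$ variables.

For $p\in S_e^{N+1}$, let $A_m(p)\subseteq S_{rme}$ be the span of the monomials of degree $m$ in $p_0^r,\dots,p_N^r$. Let $a(m,e)$ be the largest dimension of $A_m(p)$. It is attained for general $p$.

Let $\mathbf d^*$ be the architecture with $d_i^*=w$ and
$$d_j^*=\dim\mathrm{Sym}_{r^j}(\mathbb R^{d_0})\quad(0<j<i),\qquad d^*_{i+j}=\dim\mathrm{Sym}_{r^j}(\mathbb R^{w})\quad(0<j<k).$$

**Lemma 4.**

(i) *Every architecture with $d_i=w$ satisfies $\dim\mathcal V_{\mathbf d,r}\le w\,s(e)+d_h\,a(m,e)$.*

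(ii) *In $\mathbf d^*$, fix $W_1,\dots,W_i$ outside a set of measure zero. Varying the other weights produces a linear space of dimension $d_h\,a(m,e)$. Moreover, $\dim\mathcal V_{\mathbf d^*,r}\ge s(e)$.*

### 3.2 Growth of the algebra

Clearly $a(m,e)\le\min\big(\binom{m+N}{N},s(rme)\big)$. For fixed $N>n$, the two terms cross when $m\asymp e^{n/(N-n)}$. The next theorem is our main tool. In it, $r,m,e$ are arbitrary positive integers.

**Theorem 5 (Powers of general forms).**

(i) *There is a constant $C_0=C_0(n,r)$ such that $a(m,e)=s(rme)$ whenever*
$$N\ge2n+1\quad\text{and}\quad m\ge C_0\,N^{n+1}e^{n/(N-n)}.$$

(ii) *For every $N\ge0$ we have $a(m,e)\asymp\min\big(m^N,(me)^n\big)$, with constants depending only on $n,r,N$.*

For the proof, we degenerate $\mathbb P^n$ into about $e^n$ toric pieces of bounded degree. We cut along a cubical grid, which keeps the tangent spaces small enough for the limit to embed in $\mathbb P^{2n+1}$. We separate distant pieces using coordinatewise multiplication by a linear space of dimension $N-n$, which is the source of the exponent $n/(N-n)$. Nearby pieces form finitely many configurations and cost only a constant.

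The case $r=1$ has a classical meaning.

**Corollary 6.** *Fix $N\ge2n+1$. The image of $\mathbb P^n$ in $\mathbb P^N$ under $N+1$ general forms of degree $e$ has Castelnuovo–Mumford regularity $\asymp e^{n/(N-n)}$.*

## 4 General results

We first describe the expressive power that a narrow layer leaves, at any depth.

**Theorem 7 (Dimension behind a narrow layer).** *Fix $w\ge1$. Uniformly in $0<i<h$,*
$$\max_{\mathbf d:\ d_i=w}\dim\mathcal V_{\mathbf d,r}\ \asymp\ r^{i(d_0-1)}+\min\big(r^{(h-i)(w-1)},\ r^{h(d_0-1)}\big).$$

For $w>d_0$, the two terms of the minimum agree when $h-i$ equals
$$k^*=\frac{(d_0-1)\,i}{w-d_0}.$$
For $w\ge2d_0$, exact filling begins at essentially the same depth.

**Theorem 8 (Recovery depth).** *There is a constant $C=C(d_0,r)$ such that the following hold for all $w\ge2d_0$ and $0<i<h$.*

(i) *If $h-i\ge k^*+C\log w$, then $\mathcal F_{\mathbf d^*,r}$ is the whole ambient space. This remains true with $W_1,\dots,W_i$ frozen at any value outside a set of measure zero.*

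(ii) *If $C\log w\le h-i\le k^*-C$, then no architecture with $d_i=w$ is filling.*

Part (i) concerns real weights and involves no closure. For example, a layer of width $2d_0$ is overcome at depth $(2-1/d_0)\,i+O(1)$. In particular, the conditional part of [12, Theorem 19] holds unconditionally.

To compute $w_{\min}$, we must also exclude widths below $2d_0$, uniformly in $i$ and $h$. As in [12], the obstruction comes from pairs of inputs that the layer cannot distinguish.

**Proposition 9.** *If $r^{i-1}\ge17$ and $r^{h-i}\ge14(d_0-1)$, then $w_{\min}(i,h)\ge2d_0$.*

Together these results answer our question.

**Theorem 10 (Minimal filling widths).** *For all but $O(\sqrt{h\log h})$ of the layers $0<i<h$,*
$$w_{\min}(i,h)=\max\Big(2d_0,\ 1+\Big\lceil\frac{(d_0-1)h}{h-i}\Big\rceil\Big).\tag{4}$$
*If $0<t<1$ and $(d_0-1)/(1-t)$ is not an integer, then (4) holds at $i=\lfloor th\rfloor$ for all large $h$.*

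The right side of (4) involves neither $r$ nor $d_h$. It says that a width $w\ge2d_0$ suffices up to the fraction $(w-d_0)/(w-1)$ of the depth (Table 1). Example 3 shows that some exceptional layers do occur.

*Table 1: Fraction of the depth up to which a layer of width $w$ allows filling.*

| | $w=2d_0$ | $2d_0+1$ | $2d_0+2$ | $2d_0+3$ |
|---|---|---|---|---|
| $d_0=2$ | 2/3 | 3/4 | 4/5 | 5/6 |
| $d_0=3$ | 3/5 | 2/3 | 5/7 | 3/4 |
| $d_0=4$ | 4/7 | 5/8 | 2/3 | 7/10 |

## 5 Conclusion

A filling network needs exponentially many weights, yet a layer at any fixed fraction of its depth can have bounded width. For almost every layer, the minimal width depends only on the input dimension and on that fraction. It is attained with random frozen weights before the layer, so training those weights does not save a single neuron there.

Our results treat one narrow layer at a time. We do not know whether the widths (4) can be attained simultaneously on the first $(1-\varepsilon)h$ layers. We have also not determined $w_{\min}$ at the exceptional layers. Locating the jumps of (4) exactly would call for the sharp constant in Theorem 5.

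## A Technical proofs

### Proof of Lemma 4

(i) The map $(p,G)\mapsto G(p_0^r,\dots,p_N^r)$ is linear in $G$, with image $A_m(p)^{d_h}$ for fixed $p$. Its Jacobian therefore has rank at most $w\,s(e)+d_h\,a(m,e)$ everywhere. By (3), its image contains $\mathcal F_{\mathbf d,r}$.

(ii) By polarization, the $r$-th powers of real forms of degree $j$ span the forms of degree $rj$. By induction, each layer $j<i$ of $\mathbf d^*$ can thus output, after activation, a basis of the forms of degree $r^j$. So $(W_1,\dots,W_i)\mapsto p$ is onto the real tuples. In the same way, $(W_{i+1},\dots,W_h)\mapsto G$ is onto.

The inequality $\dim A_m(p)<a(m,e)$ forces a nonzero polynomial in $p$ to vanish. It therefore holds only on a null set of weights $W_1,\dots,W_i$. For real $p$, the real and complex spans have the same dimension, which gives the first assertion.

Finally, $\mathcal F_{\mathbf d^*,r}$ contains the image of the finite-to-one map $p_0\mapsto(p_0^{rm},0,\dots,0)$. ∎

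### Proof of Theorem 5

**The degeneration.** Let $\Delta=\{u\in\mathbb R^n:0\le u_1\le\dots\le u_n\le e\}$. The *cells* are the polytopes
$$\Delta\cap(\alpha+[0,1]^n),\qquad \alpha\in\mathbb Z^n,\quad 0\le\alpha_1\le\dots\le\alpha_n\le e-1.$$
They have the following elementary properties.

- They cover $\Delta$ and meet along common faces. Their number lies between $e^n/n!$ and $e^n$.
- Up to translation, a cell is determined by the set of $l$ with $\alpha_l=\alpha_{l+1}$. So there are at most $2^{n-1}$ shapes.
- If we colour each cell by $\alpha\bmod2$, distinct cells of the same colour are disjoint.
- Two points $u,u'\in\Delta$ lying in a common unit lattice cube lie in a common cell. Indeed, take $\alpha_l=\min(\lfloor u_l\rfloor,\lfloor u'_l\rfloor,e-1)$.

For $u\in\Delta\cap\frac1j\mathbb Z^n$, let $x_{j,u}$ be the monomial with exponent vector $j(u_1,u_2-u_1,\dots,e-u_n)$. These monomials form a basis of $S_{je}$. Let $g$ be the piecewise linear function interpolating $y\mapsto y^2$ at the integers, and put $\omega(u)=\sum_lg(u_l)$.

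For $t\ne0$, the basis $z_{j,u}=t^{j\omega(u)}x_{j,u}$ of $\bigoplus_jS_{je}$ satisfies
$$z_{j,u}\,z_{j',u'}=t^{\,j\omega(u)+j'\omega(u')-(j+j')\omega(u'')}\,z_{j+j',u''},\qquad u''=\frac{ju+j'u'}{j+j'}.$$
The exponent is a nonnegative integer, and it is zero exactly when $u$ and $u'$ share a cell. Setting $t=0$ therefore defines a graded algebra $R$. In $R$, the product above is $z_{j+j',u''}$ if $u,u'$ share a cell, and zero otherwise.

Write $z_v=z_{1,v}$ for the *vertices* $v\in\Delta\cap\mathbb Z^n$. These elements generate $R$, because
$$z_{j,u}=\prod_{b=0}^{j-1}z_{\lfloor u+b/j\rfloor},$$
where the shift and the floor are taken in each coordinate.

For $\ell\in R_1^{N+1}$, define $A_m(\ell)\subseteq R_{rm}$ as before. Rank is lower semicontinuous in $t$, so
$$a(m,e)\ge\dim A_m(\ell)\quad\text{for every }\ell.\tag{5}$$

Let $Z$ be a union of cells. Since cells meet along faces, the $z_{j,u}$ with $u\notin Z$ span an ideal. Let $R(Z)$ be the quotient, and put $X(Z)=\operatorname{Proj}R(Z)$. For a cell $\sigma$, the ring $R(\sigma)$ is a domain, and $X(\sigma)$ is a toric variety of dimension $n$ and degree at most $n!$. The ring $R(Z)$ embeds in $\prod_{\sigma\subseteq Z}R(\sigma)$, so $X(Z)$ is the reduced union of the $X(\sigma)$.

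**Claim 1.** *For general $\ell_0,\dots,\ell_{2n+1}\in R_1$, the powers $\ell_\nu^r$ define a closed embedding $X(\Delta)\to\mathbb P^{2n+1}$.*

*Proof.* We first show that the pairs (point of $X(\Delta)$, Zariski tangent vector) form a set of dimension at most $2n$.

The ring of the chart $z_v\ne0$ has a basis indexed by the lattice points $\gamma$ of the cone $\mathbb R_{\ge0}(\Delta-v)$. The product of the elements indexed by $\gamma$ and $\gamma'$ is indexed by $\gamma+\gamma'$ if $\gamma_l\gamma'_l\ge0$ for all $l$, and is zero otherwise. Hence the chart is a product, with one factor for each maximal block of equal coordinates of $v$. It suffices to prove the bound $2b$ for a block of size $b$.

If the common value in the block is $0$ or $e$, the factor is $\mathbb C^b$, and the bound is clear. Otherwise the cone of the block is $\{\gamma_1\le\dots\le\gamma_b\}$. Let $y_j$ correspond to $(0,\dots,0,1,\dots,1)$ and $y'_j$ to $(-1,\dots,-1,0,\dots,0)$, each with $j$ nonzero entries. The factor is then the subscheme of $\mathbb C^{2b}$ defined by
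$$y_jy'_l=0\qquad(j+l>b).$$
Stratify it by the largest indices $\mu,\mu'$ with $y_\mu\ne0$ and $y'_{\mu'}\ne0$, taking $0$ if there is none. A nonempty stratum has dimension $\mu+\mu'$. At its points, tangent vectors satisfy $dy'_l=0$ for $l>b-\mu$ and $dy_j=0$ for $j>b-\mu'$. So the tangent space has dimension at most $2b-\mu-\mu'$, which proves the bound.

Consequently, pairs of distinct points of $X(\Delta)$, and tangent directions, vary in families of dimension at most $2n$. Each pair or direction gives a surjective evaluation $R_1\to\mathbb C^2$, say $\ell_\nu\mapsto(\xi_\nu,\eta_\nu)$.

- A pair fails to be separated only if the $2\times(2n+2)$ matrix with columns $(\xi_\nu^r,\eta_\nu^r)$ has rank at most one. This condition has codimension $2n+1$.
- For a direction, the columns are $(\xi_\nu^r,r\xi_\nu^{r-1}\eta_\nu)$. Rank at most one forces all ratios $\eta_\nu/\xi_\nu$ with $\xi_\nu\ne0$ to agree. This condition also has codimension at least $2n+1$.

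So for general $\ell$ the rank is always two. The $\ell_\nu^r$ then have no common zero and separate points and tangent vectors. ∎

Call a union of cells a *patch* if it lies in a lattice cube of side $4$.

**Claim 2.** *There is an integer $B=B(n,r)\ge1$ such that every patch $Z$ has the following properties.*

(a) *If $N\ge2n+1$ and $j\ge B$, then $A_j(\ell)=R(Z)_{rj}$ for general $\ell\in R(Z)_1^{N+1}$.*

(b) *If $j\ge1$ and a subset of $R(Z)_j$ has no common zero on $X(Z)$, then the ideal it generates contains $R(Z)_{j'}$ for all $j'\ge Bj$.*

*Proof.* Up to translation there are finitely many patches, even as $e$ varies. So we may treat a single ring $R(Z)$.

(a) It suffices to take $N=2n+1$. By Claim 1 and Serre vanishing, some $\ell$ works for all large $j$. For each $j$, the condition is open in $\ell$.

(b) Present $R(Z)$ as a polynomial ring in $q$ variables modulo forms of degree at most $\delta$, where $\delta\ge1$. The given ideal lifts to an ideal with no projective zeros, generated in degrees at most $\delta j$. The lift contains a regular sequence of $q$ forms of degree $\delta j$. Hence it contains all forms of degree at least $q\delta j$. ∎

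Write $q\star y$ for the coordinatewise product of two points of $\mathbb P^N$.

**Claim 3.** *Let $Y\subset\mathbb P^N$ be a closed subset of pure dimension $n$ and degree at most $\delta$, with $c=N-n\ge1$. Suppose that at most $n$ coordinates vanish at each point of $Y$. For every $K\ge1$, there are points $q_1,\dots,q_K$ with nonzero coordinates such that the translates $Y_\kappa=q_\kappa\star Y$ have the following properties.*

(a) *For $\kappa\ne\lambda$, $\dim(Y_\kappa\cap Y_\lambda)\le n-c$. In particular, the translates are disjoint if $c>n$.*

(b) *Any union of some of the $Y_\kappa$ is the common zero set of forms of degree $D=\lceil3\delta N^{n+1}K^{1/c}\rceil$.*

*Proof.* Let $\Lambda\subset\mathbb P^N$ be a general linear space of dimension $c$. At most $c$ coordinates vanish at each of its points. Since $c+n<N+1$, the formula
$$\pi:\Lambda\times Y\to\mathbb P^N,\qquad\pi(q,y)=q\star y,$$
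defines a morphism. It is finite, because $\pi^*\mathcal O(1)=\mathcal O(1,1)$ is ample. Choose $q_1,\dots,q_K$ successively as general points of $\Lambda$.

(a) The set $\pi^{-1}(Y_\kappa)$ has dimension at most $n$. So its fibre over a general point $q_\lambda\in\Lambda$ has dimension at most $n-c$. That fibre maps onto $Y_\kappa\cap Y_\lambda$.

(b) Put $d=\lceil cK^{1/c}\rceil$, so that $\binom{d+c}{c}\ge(d/c)^c\ge K$. The points $q_\kappa$ then impose independent conditions on forms of degree $d$ on $\Lambda$. Hence every subset of them is cut out by forms of degree $d+1$ [7, Chapter 4].

Let $J$ be a set of indices and let $y\notin\bigcup_{\kappa\in J}Y_\kappa$. The projection of $\pi^{-1}(y)$ to $\Lambda$ is finite and contains no $q_\kappa$ with $\kappa\in J$. Choose a hypersurface $H\subset\Lambda$ of degree $d+1$ that contains these $q_\kappa$ and avoids that finite set.

Since $\pi$ is finite, $\pi(H\times Y)$ is a hypersurface in $\mathbb P^N$. It contains $Y_\kappa$ for $\kappa\in J$, and it misses $y$. Its degree is at most the degree of $H\times Y$ with respect to $\mathcal O(1,1)$, which is at most
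$$(d+1)\,\delta\binom{N-1}{n}\le D.$$
To reach degree exactly $D$, multiply its equation by a power of a linear form that is nonzero at $y$. ∎

**Claim 4.** *There is $C_1=C_1(n,r)$ with the following property. Let $c\ge1$, let $\sigma_1,\dots,\sigma_K$ be pairwise disjoint cells, and let $j\ge C_1N^{n+1}K^{1/c}$. For general $\ell\in R_1^{N+1}$, the restriction map*
$$A_j(\ell)\to\bigoplus_\kappa R(\sigma_\kappa)_{rj}$$
*has rank at least $K(j/2)^n/n!$. If $N\ge2n+1$, it is onto.*

*Proof.* By semicontinuity, it suffices to find one $\ell$. Let $D$ be as in Claim 3 with $\delta=2^{n-1}r^nn!$. Take $C_1$ large enough that $j\ge2BD$.

For each shape $\tau$ of cell, choose a general tuple $\ell^\tau\in R(\tau)_1^{N+1}$. Any $n+1$ of its entries have no common zero on $X(\tau)$. So their $r$-th powers define a finite morphism $X(\tau)\to\mathbb P^N$, whose image has degree at most $r^nn!$. The union $Y$ of these images satisfies the hypotheses of Claim 3. Let $q_\kappa$ be the resulting points.

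The cells $\sigma_\kappa$ have no common vertices, so we may prescribe $\ell$ on each of them independently. If $\sigma_\kappa$ has shape $\tau$, let $\ell_\nu$ restrict to $q_{\kappa,\nu}^{1/r}\,\ell^\tau_\nu$. Then $(\ell_\nu^r)_\nu$ maps $X(\sigma_\kappa)$ onto an $n$-dimensional subset of $Y_\kappa$.

Let $I_\kappa\subseteq R(\sigma_\kappa)_{rD}$ consist of the pullbacks of the forms of degree $D$ that vanish on $Y_\lambda$ for all $\lambda\ne\kappa$. These forms pull back to zero on the other cells $\sigma_\lambda$. So the image of the restriction map contains
$$\bigoplus_\kappa I_\kappa\cdot A_{j-D}(\ell|_{\sigma_\kappa}).$$

By Claim 3, $I_\kappa\ne0$. The ring $R(\sigma_\kappa)$ is a domain in which $\ell_0^r,\dots,\ell_n^r$ are algebraically independent. Each summand therefore has dimension at least $s(j-D)\ge(j/2)^n/n!$.

Now suppose $N\ge2n+1$. The $Y_\kappa$ are disjoint, so $I_\kappa$ has no common zero on $X(\sigma_\kappa)$. Rescaling the $\ell_\nu$ does not change $A_{j-D}$, so Claim 2(a) gives $A_{j-D}(\ell|_{\sigma_\kappa})=R(\sigma_\kappa)_{r(j-D)}$. By Claim 2(b), the summand is all of $R(\sigma_\kappa)_{rj}$. ∎

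**Proof of part (i).** Put $D_1=\lceil C_1N^{n+1}e^{n/c}\rceil$ and $E=2^nD_1$. By (5), it suffices to show that $A_m(\ell)=R_{rm}$ for general $\ell$ when $m\ge2BE$.

Choose $\ell$ so that Claim 4 holds in degree $D_1$ for every family of pairwise disjoint cells, and Claim 2(a) holds in degree $m-E$ on every patch. These are finitely many nonempty open conditions.

Fix a vertex $v$. Let $Z$ be the union of the cells containing $v$, and let $Z^+$ be the union of the cells meeting $Z$. Both are patches. Call a cell *far* if it is disjoint from $Z$. Let $I\subseteq A_E(\ell)$ be the space of elements that restrict to zero on every far cell.

We check that $I$ has no common zero on $X(Z)$. Take a point $\xi\in X(\sigma)$ with $\sigma\subseteq Z$. The cell $\sigma$ and the far cells of any one colour are pairwise disjoint. By Claim 4, some element of $A_{D_1}(\ell)$ vanishes on those far cells but not at $\xi$. The product of these elements over the $2^n$ colours lies in $I$ and is nonzero at $\xi$.

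Now let $f\in R_{rm-1}$. Since $rm-1\ge BrE$, Claim 2(b) provides $F_b\in I$ and $g_b\in R_{r(m-E)-1}$ such that $f=\sum_bF_bg_b$ in $R(Z)$. The element $z_v$ annihilates the kernel of $R\to R(Z)$, so
$$z_vf=\sum_bF_b\,z_vg_b\quad\text{in }R.$$

By Claim 2(a), there are $G_b\in A_{m-E}(\ell)$ with $G_b=z_vg_b$ in $R(Z^+)$. The product $F_b(G_b-z_vg_b)$ vanishes on the cells of $Z^+$ and on the far cells. These are all the cells, so the product is zero. Hence
$$z_vf=\sum_bF_bG_b\in A_m(\ell).$$
As $v$ and $f$ vary, the elements $z_vf$ span $R_{rm}$.

**Proof of part (ii).** The upper bound was noted in Section 3.2. If $N\le n$, the choice $p_\nu=x_\nu^e$ gives $a(m,e)=\binom{m+N}{N}$, which suffices.

Let $N>n$. Some colour class contains $K_0\ge e^n/(2^nn!)$ cells. Put
$$K=\min\big(K_0,\ \lfloor(m/(C_1N^{n+1}))^c\rfloor\big).$$
If $K=0$, then $m$ is bounded, and $a(m,e)\ge1$ suffices. Otherwise (5) and Claim 4 give
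$$a(m,e)\ge K(m/2)^n/n!\ \asymp\ \min(e^n,m^c)\,m^n.$$
Since $c+n=N$, this is the required bound. ∎

### Proof of Corollary 6

Take $r=1$ and $m_0=\lceil C_0N^{n+1}e^{n/(N-n)}\rceil$. For general $p$, Theorem 5 gives $A_m(p)=S_{me}$ for $m_0\le m<2m_0$. Taking products extends this to all $m\ge m_0$.

Thus $p$ defines an embedding. If $\mathcal I$ is the ideal sheaf of its image, then $H^1(\mathcal I(m))=S_{me}/A_m(p)$ vanishes for $m\ge m_0$. The higher cohomology of $\mathcal I(m)$ vanishes for all $m\ge0$. So the regularity is at most $m_0+N$.

Conversely, suppose $\mathcal I$ is $(m+1)$-regular with $m\ge1$. Then $A_m(p)=S_{me}$, so $(me)^n/n!\le(N+1)m^N$. This gives the lower bound. ∎

### Proof of Theorem 7

By Lemma 4, the maximum lies between $\max\big(s(e),a(m,e)\big)$ and $w\,s(e)+d_h\,a(m,e)$. Apply (2) and Theorem 5(ii) with $e=r^{i-1}$ and $m=r^{h-i-1}$. ∎

### Proof of Theorem 8

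Here $N\ge2n+1$ and $k^*=ni/c$.

(i) We have $e^{n/c}\le r^{k^*}$. For large $C$, the hypothesis therefore gives $m=r^{k-1}\ge C_0N^{n+1}e^{n/c}$. Apply Theorem 5(i) and Lemma 4(ii).

(ii) We have $a(m,e)\le\binom{m+N}{N}\le w\,m^N$. By Lemma 4(i) and (2), filling implies
$$1\le\frac{w\,s(e)+w\,m^N}{s(rme)}\le w\,(n+1)!\,r^{-kn}+w\,n!\,r^{c(k-1-k^*)}.$$
For large $C$, the first term is less than $1/2$, because $k\ge C\log w$. Since $w\le2c$, the second term is at most $2c\,n!\,2^{-cC}$, which is also less than $1/2$. This is a contradiction. ∎

### Proof of Proposition 9

It suffices to exclude $w=2n+1$. Let $T_j$ denote the Chebyshev polynomials. The map $(T_e,T_{e-1}):\mathbb C\to\mathbb C^2$ has coprime degrees, so it is birational onto its image. It therefore identifies only finitely many pairs of distinct points. Among them are the pairs
$$\cos\Big(\frac{\alpha\pi}{e}\pm\frac{\beta\pi}{e-1}\Big),\qquad\alpha,\beta\in\mathbb Z_{\ge1},\quad\frac\alpha e+\frac\beta{e-1}<1.$$
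These give the classical $(e-1)(e-2)/2$ nodes of the Chebyshev curve, and all the listed numbers are distinct (see [13]). As $e\ge17$, we can select $L=7e$ such pairs $(\xi_j,\eta_j)$.

Work in the chart $x_0=1$, and define $\bar p\in S_e^{2n+1}$ by
$$\bar p_0=1,\qquad\bar p_{2l-1}=T_e(x_l),\qquad\bar p_{2l}=T_{e-1}(x_l)\qquad(1\le l\le n).$$
For $p$ near $\bar p$, consider the following $2n$ equations in $(x,y)\in\mathbb C^{2n}$:
$$p_\nu(x)/p_0(x)=p_\nu(y)/p_0(y),\qquad1\le\nu\le2n.$$
At $p=\bar p$ they have the $L^n$ isolated solutions
$$x=(\xi_{j_1},\dots,\xi_{j_n}),\qquad y=(\eta_{j_1},\dots,\eta_{j_n}).$$

The $2L^n$ points $x,y$ occurring here are distinct and lie in a grid of side $2L$. By Lagrange interpolation, they impose independent conditions on polynomials of degree at most $2nL$. Since $2nL=14ne\le r^ke=rme$, they impose independent conditions on $S_{rme}$.

Isolated solutions of a square holomorphic system persist under small perturbations, and so does this independence. Thus every $p$ in a Euclidean neighbourhood of $\bar p$ has $L^n$ such solutions. At each of them, every $f\in A_m(p)$ satisfies
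$$f(x)/p_0(x)^{rm}=f(y)/p_0(y)^{rm}.$$
These are $L^n$ independent linear conditions on $f$. The neighbourhood is Zariski dense, so $a(m,e)\le s(rme)-(7e)^n$.

Finally, $(7e)^n>(2n+1)(n+1)e^n\ge w\,s(e)$. Lemma 4(i) now gives $\dim\mathcal V_{\mathbf d,r}<d_h\,s(rme)$. ∎

### Proof of Theorem 10

For a width $w=N+1\ge2d_0$,
$$k-k^*=\frac Nc\Big(k-\frac{nh}{N}\Big),\qquad\frac Nc\ge1.\tag{6}$$
Let $C$ be as in Theorem 8, and let $h$ be large. Call the layer $i$ *exceptional* if one of the following holds:

- $i\le5$;
- $k<\sqrt{h\log h}$;
- $|k-nh/j|<C\log h$ for some integer $1\le j\le n\sqrt{h/\log h}+1$.

There are $O(\sqrt{h\log h})$ exceptional layers.

Suppose $i$ is not exceptional, and put $M=\lceil nh/k\rceil$. Then $2\le M\le n\sqrt{h/\log h}+1$ and $nh/M\le k<nh/(M-1)$. It follows that
$$\frac{nh}{M}+C\log h\le k\le\frac{nh}{M-1}-C\log h.\tag{7}$$
The right side of (4) is $\beta=\max(2d_0,M+1)$, and $\beta\le h$.

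By (6) and the first inequality in (7), Theorem 8(i) applies with $w=\beta$. Hence $w_{\min}(i,h)\le\beta$.

If $\beta=2d_0$, the reverse inequality follows from Proposition 9. Otherwise $\beta-1=M\ge2d_0$. We have $k\ge\sqrt{h\log h}\ge C\log M$, so by (6) and the second inequality in (7), Theorem 8(ii) applies with $w=M$. Hence $w_{\min}(i,h)\ge\beta$.

For the last assertion, let $i=\lfloor th\rfloor$. Then $k/h\to1-t$, and by hypothesis this limit has positive distance from the set $\{n/j:j\ge1\}$. So $i$ is not exceptional for large $h$. ∎
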